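\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\done}{\hfill\IEEEQED}

\begin{document}

\title{Stable Matching with Overlapping Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Location-Restricted Stable Matching, the students assigned to a project must share a location. Castro showed that minimizing blocking pairs is inapproximable within $n^{1-\epsilon}$ for $n$ agents, and asked whether this floor rises when students may belong to several locations. We answer the question with nearly matching bounds in terms of the number $L$ of locations. Suppose that all projects have capacity $c$ and that one feasible matching is given (one is easy to find, if it exists, when $c=2$ or the locations are disjoint). We give a randomized polynomial-time algorithm that, for any preferences, finds a feasible matching in which every project is in $O(cL\log^4 n)$ blocking pairs. The total is $O(nL\log^4 n)$, while $\Omega(nL)$ can be unavoidable. We also decide in polynomial time whether a stable feasible matching exists, which gives an $O(nL\log^4 n)$-approximation. Conversely, for every fixed $0<\gamma\le1$, approximation within $n^{1+\gamma-\epsilon}$ is NP-hard when $L\le n^\gamma$, even if $c=2$ and each student has at most two locations. The general floor is thus $n^{2-\epsilon}$. Lastly, demanding exact stability inside each location can force $\Omega(n^2)$ blocking pairs with only two disjoint locations.
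\end{abstract}

\begin{IEEEkeywords}
stable matching problems, almost stable matching, approximation algorithms, discrepancy theory, complexity theory
\end{IEEEkeywords}

\section{Introduction}

Gale and Shapley \cite{gs} showed that students can always be admitted to colleges so that no student and college would both rather be together. Once the assignment must obey side constraints, such \textit{blocking pairs} may be unavoidable, and one looks for a matching with few of them. This task is hard to approximate for roommates \cite{abm}, for maximum-size marriages \cite{bmm}, and under lower quotas \cite{him}.

Castro \cite{castro} introduced a constraint that arises in project courses: every project must be filled, and its students must come from one lab, or \textit{location}. For this \textit{Location-Restricted Stable Matching} problem (LRSM), that paper shows that minimizing blocking pairs is NP-hard within $n^{1-\epsilon}$, where $n$ is the number of agents. It then proposes letting a student belong to several locations, as when a team needs a common language and some students speak more than one. It asks whether this version, which we call \textit{Multi-LRSM}, has a stronger approximation floor.

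We show that the answer is governed by the number $L$ of locations. Our main result is an algorithm. When all projects have capacity $c$ and one feasible matching is known, it finds in expected polynomial time a feasible matching in which \emph{every} project is in $O(cL\log^4n)$ blocking pairs (Theorem~\ref{thm:main}). No capacity or location restriction is relaxed, and nothing is assumed about the rankings or the pattern of overlaps. The average student is then in $O(L\log^4 n)$ blocking pairs, which is the best possible worst-case guarantee up to the logarithmic factor. If projects may stay empty, unequal capacities are allowed too, and the guarantee holds for each location separately (Theorem~\ref{thm:partial}).

Together with an exact test for stable feasible matchings (Theorem~\ref{thm:exact}), the algorithm is an $O(nL\log^4n)$-approximation. We prove that for $L\le n^\gamma$ it is NP-hard to achieve the ratio $n^{1+\gamma-\epsilon}$, already for teams of two and students with at most two locations (Theorem~\ref{thm:hard}). For teams of two, the approximation exponent is therefore exactly $1+\gamma$ for every $0<\gamma\le1$, unless $\mathrm{RP}=\mathrm{NP}$.

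Earlier positive results for related constraints give different guarantees. Nguyen and Vohra \cite{nv} round a fractional stable matching with couples, as we will round a fractional assignment, but they change capacities, and finding their outcome is PPAD-hard \cite{csaji}. Kawase and Iwasaki \cite{ki} run deferred acceptance with an online packing rule at each hospital, an idea we also use. Their constraints are closed under taking subsets, and they approximate a hospital's utility. The rule that a project is either adequately staffed or closed comes from Bir\'o et al.\ \cite{bfim}, who show that exact stability can then fail.

Another response is to require stability only within a type or location, as in within-type envy-freeness \cite{abs} and the \textit{l-stability} of \cite{castro}. We show that this can be very costly: with two disjoint locations, every l-stable matching may have $\Omega(n^2)$ blocking pairs (Theorem~\ref{thm:lstable}).

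\section{Preliminaries}

\subsection{Basic Definitions}

An instance of Multi-LRSM has students $S$, projects $P$, and $L$ \textit{locations}, which are subsets of $S$ that cover $S$ and may overlap. Project $p$ has a positive integer capacity $c_p$, and $\sum_p c_p=|S|$. Every agent strictly ranks all agents of the other side. We write $n=|S|+|P|$ and $c=\max_p c_p$.

A \textit{team} for $p$ is a set of $c_p$ students contained in some location. A \textit{partial matching} gives each project either a team or nobody, using each student at most once. It is \textit{feasible} if no project is empty. A pair $(s,p)$ is \textit{blocking} if $s$ is unmatched or prefers $p$ to her project, and $p$ is empty or prefers $s$ to one of its students. A matching with no blocking pair is \textit{stable}. Assigning unmatched students to empty projects never creates a blocking pair.

\textit{Min-BP Multi-LRSM} asks for a feasible matching with the fewest blocking pairs. An $r$-approximation returns one with at most $r$ times the minimum, so it must return a stable one if there is any.

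\subsection{Restrictions on Multi-LRSM Problems}

An instance is \textit{uniform} if every capacity equals $c$. Following \cite{castro}, it is \textit{divisible} if, in addition, the locations are disjoint and their sizes are multiples of $c$. A feasible matching of a divisible instance is trivial to find. In a uniform instance with $c=2$, finding one is the perfect matching problem in the graph joining students who share a location. For $c=3$ it includes the NP-hard problem Exact Cover by 3-Sets \cite{gj}. This is why our general algorithm takes one feasible matching as input.

\subsection{A Starting Example}
\label{sec:example}

Let $c,L\ge2$, and build a divisible instance from any number of blocks. A block has $L$ projects and $c$ students from each location, of whom $c-1$ are \textit{stars}. The projects of a block rank its stars first. The stars rank the block's projects first, all in the same order.

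In a feasible matching, a project holds at most $c-1$ stars of its block, so it prefers every such star to its worst student. At least $(c-1)(L-i)$ stars of a block are not at its first $i$ projects, and they all block with the $i$th. Hence some project is in $\Omega(cL)$ blocking pairs, and the total is at least $(1-1/c)|S|(L-1)/2=\Omega(nL)$.

\section{Feasibility}

\subsection{Stable Feasible Matchings}

\begin{theorem}\label{thm:exact}
For any instance of Multi-LRSM, one can find a stable feasible matching, or report that none exists, in polynomial time.
\end{theorem}

\textit{Proof} We delete pairs that no stable feasible matching uses, as in the treatment of forbidden pairs in \cite{dias}. Each student points to her best undeleted project. If she has none, we report that no solution exists. Suppose at least $c_p$ students point to $p$. Let $Q$ be the best $c_p$ of them, and let $w$ be the worst member of $Q$. Delete $(s,p)$ for every $s$ ranked below $w$. If $Q$ is not a team, delete $(w,p)$ as well.

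To justify this, suppose a stable feasible matching uses a pair $(s,p)$ just deleted. By induction it uses no pair deleted earlier. So each member of $Q$ ranked above $s$ is assigned to $p$, as she would otherwise block. If $s\ne w$, then $p$ is overfilled. If $s=w$, then $p$ receives $Q$, which is not a team.

When no new pair can be deleted, at most $c_p$ students point to each $p$. Since $\sum_pc_p=|S|$, exactly $c_p$ do, and they form a team. The students deleted at $p$ are a tail of its list, so this matching is stable. \done

\begin{remark}
In \cite{castro}, the NP-hardness of feasibility is said to carry over to stable feasible matchings. Theorem~\ref{thm:exact} shows that it does not, unless $\mathrm{P}=\mathrm{NP}$.
\end{remark}

\subsection{Completing a Partial Matching}

\begin{theorem}\label{thm:reserve}
Given a uniform instance with $L\le n$ and a feasible matching, one can find in polynomial time a set $U$ of $O(cL\log^2n)$ students with the following property. Every partial matching that leaves $U$ unmatched extends, in polynomial time, to a feasible matching.
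\end{theorem}

The set $U$ is an absorber in the sense of \cite{rrs}. It exploits the fact that well-connected graphs have orientations with prescribed degrees modulo $c$ \cite{thomassen}. We prove the weak algorithmic version of this fact that we need.

\textit{Proof} The \textit{expansion} of a cut in a multigraph is its number of edges divided by the number of vertices on its smaller side. Call a multigraph on at least two vertices an \textit{expander} if every cut has expansion at least $2c$. On at most $n$ vertices, a cut whose expansion is within a factor $\kappa=O(\log n)$ of the minimum can be found in polynomial time \cite{lr}. Put $\tau=\lceil2c\kappa\log_2n\rceil$.

In a loopless multigraph with $k\le n$ vertices and at least $\tau k$ edges, we can find an expander subgraph with some number $k'$ of vertices and at most $\tau k'$ edges. To do so, keep exactly $\tau k$ edges, and split recursively along the computed cut as long as its expansion is below $2c\kappa$. A vertex is on the smaller side at most $\log_2n$ times, so fewer than $\tau k$ edges are cut. Some final piece therefore has an edge, and it is an expander. If it has more than $\tau k'$ edges, then $k'<k$, and we start again inside it.

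To \textit{label} a student is to select one of her locations. The given matching provides labels $\lambda(s)$ that use each location a multiple of $c$ times. We maintain a partition of the locations into \textit{parts}. Part $\Pi$ has a \textit{reserve} $U_\Pi\subseteq S_\Pi=\{s:\lambda(s)\in\Pi\}$ and satisfies the following condition.

\begin{itemize}
\item[$(*)$] Given residues $(\rho_\ell)_{\ell\in\Pi}$ with sum $|U_\Pi|$ modulo $c$, we can label $U_\Pi$ within $\Pi$ so that each $\ell$ is used $\rho_\ell$ times modulo $c$.
\end{itemize}

Initially the parts are singletons with empty reserves. A student $s$ is \textit{crossing} if she is in no reserve and has a location outside the part of $\lambda(s)$. Fix one such location, and view her as an edge between the two parts. While there are $k$ parts and at least $\tau k$ crossing students, find an expander as above and merge its parts $\Pi_1,\dots,\Pi_{k'}$. The new reserve consists of their reserves and the expander's edge set $E$.

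We check $(*)$ for the merged part. Choose integers
\[
d_i\equiv\sum_{\ell\in\Pi_i}\rho_\ell-|U_{\Pi_i}|\pmod c
\]
with $|d_i-\deg(i)/2|\le c$ and $\sum_id_i=|E|$. These exist: round each $\deg(i)/2$ down into its residue class, and then add $c$ to the right number of terms. The deviations $d_i-\deg(i)/2$ sum to zero, so for any vertex set $X$,
\[
\sum_{i\in X}d_i\ge\frac12\sum_{i\in X}\deg(i)-c\min(|X|,k'-|X|).
\]
By expansion, the right side is at least the number of edges inside $X$. In particular $d_i\ge0$, and Hall's theorem assigns every edge to an endpoint so that vertex $i$ receives $d_i$ edges. This labels $E$. The residues still needed in $\Pi_i$ sum to $|U_{\Pi_i}|$, so we finish recursively.

A merge adds at most $2\tau(k'-1)$ students to the reserves, for at most $2\tau L$ in total. Let $U$ consist of the final reserves and the fewer than $\tau L$ remaining crossing students.

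A student outside $U$ has all her locations in one part, so a team avoiding $U$ lies within one set $S_\Pi$. Hence a partial matching avoiding $U$ leaves a multiple of $c$ students unmatched in each $S_\Pi$. Label those outside $U_\Pi$ by $\lambda$. Then use $(*)$ to make every location the label of a multiple of $c$ unmatched students. They split into teams, one for each empty project. \done

\section{Hardness of Multi-LRSM}

\begin{theorem}\label{thm:hard}
Fix $0<\gamma\le1$ and $\epsilon>0$. It is NP-hard to approximate Min-BP Multi-LRSM within $n^{1+\gamma-\epsilon}$ on instances with $L\le n^\gamma$. This holds even if every capacity is $2$, every student has at most two locations, and a feasible matching is given.
\end{theorem}

\textit{Proof} By decreasing $\gamma$ and $\epsilon$ slightly, we may take $\gamma$ rational. We reduce from 3-SAT \cite{gj}. Let the formula have $k$ variables and clauses in total, with $k$ large. Put $N=k^d$ for a fixed integer $d>\max(1,3/\epsilon)$.

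Create one \textit{wire} for each literal, and one for each occurrence of a literal in a clause. The two wires of a variable form a \textit{group}, as do the three wires of a clause. For each occurrence wire $b$, with $a$ the wire of its literal, there is an \textit{implication}: if $b$ is on, then $a$ is on. The formula is satisfiable exactly when the wires can be switched on and off so that every group has an odd number on and every implication holds.

A wire is a sequence of students $u_1,\dots,u_{2m+2}$, where $m$ is $N$ times the number of implications involving it. Each $\{u_i,u_{i+1}\}$ is a location, called an \textit{off-pair} for odd $i$ and an \textit{on-pair} for even $i$. For $1\le i\le m$, the pairs $\{u_{2i-1},u_{2i}\}$ and $\{u_{2i},u_{2i+1}\}$ form a \textit{cell}. Each group also has two \textit{hub} locations. One consists of the first students of its wires and one extra student. The other consists of the last students and another extra student.

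Each implication from $b$ to $a$ gets $N$ \textit{gadgets}. A gadget has a private cell $(a^\off,a^\on)$ of $a$, a private cell $(b^\off,b^\on)$ of $b$, a location $F$ of two new students, and three projects with the preferences in Figure~\ref{fig:gadget}. Each of the four wire pairs appears in exactly one row of the figure, and we call that row's project its \textit{home}.

\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll|ccc}
\hline
& & \multicolumn{3}{c}{Team when $(a,b)$ is}\\
P. & Pref. & off, off & on, off & on, on\\
\hline
$q_1$: & $a^\on\ F\ \dots$ & $F$ & $a^\on$ & $a^\on$\\
$q_2$: & $b^\on\ F\ a^\off\ \dots$ & $a^\off$ & $F$ & $b^\on$\\
$q_3$: & $F\ b^\off\ \dots$ & $b^\off$ & $b^\off$ & $F$\\
\hline
\end{tabular}
\caption{The projects of a gadget and their intended teams. In a preference list, a pair stands for its two members in either order.}
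\label{fig:gadget}
\end{figure}

A group of $g$ wires contributes $g+1$ \textit{spare} projects to a set $Z$, so $|Z|\le4k$. As in \cite{him,castro}, a large set $Y$ of projects amplifies the gap. Take $|Y|=\lceil(26kN)^{1/\gamma}\rceil$, and add one location of $2|Y|$ new students called \textit{fillers}. Each project of $Y$ is the first choice of two fillers, and it ranks all fillers last.

A wire student's list starts with the home of her off-pair and then the home of her on-pair, omitting any that does not exist. A member of $F$ starts with $q_1,q_2,q_3$. Call these her \textit{listed} projects; the extra hub students have none. Every non-filler continues with $Z$, then $Y$, then the remaining projects. Consecutive students of a wire rank $Y$ in opposite orders. All unspecified preferences are arbitrary.

Every student has at most two locations, and there are twice as many students as projects. At most $13kN\le|Y|/2$ projects lie outside $Y$, so $|Y|\le n\le5|Y|$. Also $L\le21kN\le n^\gamma$.

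\subsection{Preparatory Lemmas}

\begin{lemma}\label{lem:wire}
In a feasible matching, each wire uses either all its off-pairs (it is off) or all its on-pairs and both hubs (it is on). Each group has an odd number of wires on. Conversely, every such choice of states is realized by a feasible matching.
\end{lemma}

\textit{Proof} Whether $u_1$ is teamed with $u_2$ determines all the teams along the wire. A hub must pair up its extra student and one student from each wire that is on. This is possible exactly when the number of those wires is odd. \done

\begin{lemma}\label{lem:penalty}
Suppose a pair from a cell is a team of a feasible matching, and its project is neither its home nor a spare. Then its members are in at least $|Y|/2$ blocking pairs.
\end{lemma}

\textit{Proof} Let $p$ be its project. Distinct pairs of a wire have distinct homes, so the two members have no common listed project other than their home. If $p\notin Y$, one of them therefore prefers all of $Y$ to $p$. If $p\in Y$, each other project of $Y$ is preferred to $p$ by one of them, because their orders are opposite. There are at most $|Y|/2$ non-filler teams, so at least $|Y|/2$ projects of $Y$ hold fillers. Each of these blocks with a member of the pair. \done

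\subsection{Gap for Inapproximability}

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, some feasible matching has at most $40k^2$ blocking pairs.
\end{lemma}

\textit{Proof} Take wire states satisfying all groups and implications. Fill the gadgets as in Figure~\ref{fig:gadget}, and give the fillers their first choices. Each group of $g$ wires has $g+1$ teams left, and these go to $Z$.

A student teamed in the off-pair of a cell has her first choice. A student teamed in an on-pair can prefer only the home of her off-pair. If her wire plays the role of $a$, that home is some $q_2$ holding $F$ or $b^\on$. If it plays the role of $b$, that home is some $q_3$ holding $F$. In both cases the project prefers its team to her. A member of $F$ can prefer only a $q_1$ holding $a^\on$ or a $q_2$ holding $b^\on$, so she does not block either.

Only the $2|Z|$ students at spare projects remain, and each prefers at most $|Z|+1$ projects to her own. \done

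\begin{lemma}\label{lem:no}
If the formula is unsatisfiable, every feasible matching has at least $N|Y|/4$ blocking pairs.
\end{lemma}

\textit{Proof} By Lemma~\ref{lem:wire}, some implication has $b$ on and $a$ off. In each of its $N$ gadgets, the teams $a^\off$ and $b^\on$ have the same home, so one of them is elsewhere. At least $N-|Z|\ge N/2$ of these displaced teams are not at spares. Apply Lemma~\ref{lem:penalty} to each. \done

The ratio of the two bounds is $N|Y|/(160k^2)=\Omega(n^{1+\gamma}/k^3)$. Since $k^3\le n^{3/d}$ and $3/d<\epsilon$, it exceeds $n^{1+\gamma-\epsilon}$ for large $k$. This proves Theorem~\ref{thm:hard}. \done

\section{Finding Almost Stable Matchings}

\begin{theorem}\label{thm:main}
Given a uniform instance and one feasible matching, one can find in expected polynomial time a feasible matching in which every project is in $O(cL\log^4n)$ blocking pairs. The total is $O(nL\log^4n)$, and the algorithm is an $O(nL\log^4n)$-approximation. In a divisible instance, one can ensure that every project blocks with $O(c\log^4n)$ students of each location.
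\end{theorem}

We derive this from the next theorem. There the capacities need not be equal or sum to $|S|$, and $n$ may be any upper bound on the number of agents, on $L$, and on $c$.

\begin{theorem}\label{thm:partial}
In expected time polynomial in $n$, one can find a partial matching in which every project blocks with $O(c\log^4n)$ students of each location.
\end{theorem}

\textit{Proof of Theorem~\ref{thm:main}} If Theorem~\ref{thm:exact} finds a stable feasible matching, return it. Otherwise the optimum is at least $1$, so it suffices to prove the bounds on blocking pairs. They are trivial if $L>n$.

For $L\le n$, set aside the students $U$ of Theorem~\ref{thm:reserve}, apply Theorem~\ref{thm:partial} to the other agents, and extend the result to a feasible matching. Each project blocks with at most $|U|+O(cL\log^4n)$ students, and there are $|S|/c$ projects. In a divisible instance every partial matching extends, so we can take $U=\emptyset$. \done

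The proof of Theorem~\ref{thm:partial} has two obstacles to overcome. First, a project cannot use a lone applicant, yet if it always rejects her it may miss many teams. We let it keep a tiny fraction of her, and the fractions grow geometrically as more applicants from her location arrive. Second, the fractions must be rounded to exact teams. For this we divide every student into levels of geometrically decreasing size, and use each level to repair the rounding errors of the level before it.

We may assume that $n$ exceeds any fixed constant, since otherwise the empty matching suffices. Put
\[
J=\lceil\log_2n\rceil,\qquad D=C_0cJ^2,\qquad G=2^{10J},
\]
where $C_0$ is a large integer constant. Let $\alpha_j=2^{-j}$ for $1\le j<J$, let $\alpha_J=2^{1-J}$, and let $\alpha_0=\alpha_{J+1}=0$. For $1\le j\le J+1$, define
\[
w_j=(\alpha_{j-1}+\alpha_j)/2,\qquad K_j=D/w_j.
\]
Then $\sum_j\alpha_j=\sum_jw_j=1$, and $w_j\ge w_{J+1}=2^{-J}\ge1/(2n)$.

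\subsection{Fractional Proposals}

Split each student into $G$ \textit{grains} of mass $1/G$, of which $w_jG$ have \textit{level} $j$. Project $p$ has a \textit{bucket} $(p,\ell,j)$ for every location $\ell$ and level $j$. A level-$j$ grain of $s$ applies in turn to the buckets $(p,\ell,j)$ with $s\in\ell$. It takes the projects in her order of preference, and the buckets of one project in any order. Whenever it is rejected it moves to the next bucket, and it is \textit{exhausted} if none remains.

Let $h(s,e)$ be the number of grains of $s$ in bucket $e$, and let $N(e)=\sum_sh(s,e)$. Project $p$ has a \textit{cutoff} $t_p$, initially a symbol $\bot$ ranked below all students. Algorithm~\ref{alg:propose} handles applications one at a time until every grain is held or exhausted. There are at most $n^3G$ applications.

\begin{algorithm}
\caption{A Grain of $s$ Applies to $e=(p,\ell,j)$}
\label{alg:propose}
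\begin{algorithmic}[1]
\STATE If $p$ ranks $s$ below $t_p$, reject the grain and stop.
\STATE If $h(s,e)>N(e)/K_j$, reject the grain and stop.
\STATE Put the grain in $e$. If $p$ holds at most $c_pG$ grains, stop.
\STATE If some bucket $e'$ of $p$, of level $j'$, has $\max_{s'}h(s',e')>1+N(e')/K_{j'}$, reject from $e'$ one grain of a student attaining the maximum, and stop.
\STATE Set $t_p$ to the worst student with a grain at $p$, and reject one of her grains at $p$.
\end{algorithmic}
\end{algorithm}

Cutoffs never fall, and $p$ holds grains only of students ranked at least as high as $t_p$. No application lowers the number of grains at $p$. Hence a project whose final cutoff is not $\bot$ ends with exactly $c_pG$ grains.

\begin{lemma}\label{lem:spread}
Every bucket $e$ of level $j$ always satisfies $\max_sh(s,e)\le1+3N(e)/K_j$.
\end{lemma}

\textit{Proof} Write $K=K_j$, $\theta=\max_sh(s,e)$, and $F(t)=\sum_s\min(h(s,e),t)$. The ratio $F(t)/t$ is nonincreasing, and $F(\theta)=N(e)$. It suffices to maintain
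\[
F(\theta-1)/(\theta-1)\ge K/3\quad\text{whenever }\theta\ge2.
\]
Adding a grain does not decrease $F$. If it raises $\theta$ by one, Step~2 ensured $F(\theta)\ge K\theta$ for the old value of $\theta$, as required. A rejection in Step~4 leaves $F(t)$ unchanged for $t\le\theta-1$ and does not raise $\theta$, so it preserves the invariant. Before a rejection in Step~5 we have $N(e)\ge K(\theta-1)$. The new values thus satisfy $N(e)\ge K(\theta-1)-1$, and if $\theta\ge2$,
\[
\frac{F(\theta-1)}{\theta-1}\ge\frac{N(e)}{\theta}\ge\frac{K-1}2\ge\frac K3.
\]
So the invariant holds in every case. \done

\begin{lemma}\label{lem:few}
At most $1+(K_j+1)\ln(cG)$ students ranked strictly above the final cutoff $t_p$ ever have a grain rejected from the bucket $e=(p,\ell,j)$.
\end{lemma}

\textit{Proof} Such students are rejected from $p$ only in Steps~2 and~4. Number them $1,\dots,k$ by the time of their last rejection from $e$. Let $h_i$ be the number of grains that student $i$ has in $e$ just after that time. In either step, $h_i>N(e)/K_j$ at that moment, so $h_i\ge1$. She keeps at least $h_i$ grains in $e$ from then on. Therefore $h_i\ge(h_1+\dots+h_{i-1})/K_j$, and
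\[
(1+1/K_j)^{k-1}\le h_1+\dots+h_k\le cG.
\]
Now use $\ln(1+1/K_j)\ge1/(K_j+1)$. \done

\subsection{Rounding in Layers}

A \textit{layered system} divides each agent into \textit{options} $v$ with masses $\pi_v>0$. The masses sum to $1$ for a student and to $c_p$ for a project $p$. The options lie in layers $1,\dots,2J$, those of projects in odd layers and those of students in even layers. Write $u<v$ if $u$ is in the layer immediately below $v$. Such pairs carry weights $x_{uv}=x_{vu}\ge0$, and all other weights are zero. Define
\[
z_v=\pi_v-\sum_ux_{uv},\qquad r_v=z_v+\sum_{u>v}x_{uv}.
\]
We require the \textit{slack} $z_v$ to be nonnegative. The quantity $r_v$ is the mass available for repairing errors at $v$. For a set $W$ of options, $\pi(W)$ is its total mass.

\begin{lemma}\label{lem:round}
Consider a rational layered system of polynomial bit size, with at most $n^3$ options, all of mass at least $1/G$, such that
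\begin{equation}\label{eq:hyp}
x_{uv}\le2\pi_u\pi_v/D,\qquad r_v\ge\pi_v/3.
\end{equation}
Let $R\ge D$, and let $\mathcal W$ be a family of at most $n^2$ sets of student options, each of mass at most $R$. There is a randomized polynomial-time procedure that succeeds with probability $1-o(1)$. On success it returns a layered system $(\pi^*,x^*)$ on the same options, with $x^*_{uv}=0$ wherever $x_{uv}=0$, and one \emph{chosen} option per agent, such that:
\begin{enumerate}
\item[(a)] the unchosen options have total mass at most $1/10$;
\item[(b)] $z^*_v\le2\pi^*_vz_v/\pi_v+n^{-2}$ for every option $v$;
\item[(c)] $\pi^*(W)\le2R$ for every $W\in\mathcal W$.
\end{enumerate}
The probability that it succeeds and chooses a given option $v$ is at most $2\pi_v$.
\end{lemma}

We use the Gram--Schmidt walk of Bansal, Dadush, Garg and Lovett \cite{bdgl}. Given vectors $y_a$ of Euclidean norm at most $1$, it samples signs $\varepsilon_a\in\{-1,1\}$ in polynomial time so that, for an absolute constant $C$ and every vector $\eta$,
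\begin{equation}\label{eq:gs}
\E\exp\Big\langle\eta,\sum_a\varepsilon_ay_a\Big\rangle\le\exp(C\|\eta\|^2).
\end{equation}
We apply it through a factorization of the error matrix, a standard device in discrepancy theory \cite{mnt}.

\textit{Proof} We run $T=2\lceil600\ln n\rceil$ rounds. The students are \textit{active} in odd rounds and the projects in even rounds. We will maintain
\begin{equation}\label{eq:inv}
x_{uv}\le4\pi_u\pi_v/D,\quad r_v\ge\pi_v/6,\quad\pi(W)\le2R.
\end{equation}

\subsubsection{One round}
Each active agent $a$ sorts its options $v_1,v_2,\dots$ by decreasing mass. It sets $g_{v_{2i}}=1/2$ and $g_{v_{2i-1}}=-\pi_{v_{2i}}/(2\pi_{v_{2i-1}})$, with $g=0$ on an unpaired last option. Thus $|g_v|\le1/2$, and $\sum\pi_vg_v=0$ over the options of $a$. The agent will receive a random sign $\varepsilon_a$. Put $\xi_v=\varepsilon_ag_v$ on its options, and $\xi_v=0$ on the options of inactive agents.

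Let $A_{vu}=x_{uv}/r_u$ for $u<v$. For each active $a$, define, from the lowest layer upward,
\[
b^a_v=\sum_{u\text{ of }a}x_{uv}g_u,\qquad f^a_v=-b^a_v-\sum_{u<v}A_{vu}f^a_u.
\]
Let $b=\sum_a\varepsilon_ab^a$, $f=\sum_a\varepsilon_af^a$, and $\phi_v=f_v/r_v$. Then
\begin{equation}\label{eq:balance}
\sum_ux_{uv}\xi_u+\sum_{u<v}x_{uv}\phi_u+r_v\phi_v=0.
\end{equation}
The round makes the update
\begin{align*}
\pi'_v&=(1+\xi_v)\pi_v,\\
x'_{uv}&=(1+\xi_u+\xi_v+\phi_u)x_{uv}\qquad(u<v).
\end{align*}
Each agent keeps its total mass. With $\beta_v=\sum_{u>v}x_{uv}\xi_u/\pi_v$, equation~\eqref{eq:balance} gives
\begin{align*}
z'_v&=(1+\xi_v+\phi_v)z_v,\\
r'_v&=(1+\xi_v+\phi_v)r_v+\beta_v\pi_v.
\end{align*}

We \textit{monitor} the quantities $\phi_v$, $\beta_v$, and $\omega_W=\sum_{v\in W}\pi_v\xi_v/R$. The procedure fails if, for any one of them, the absolute values summed over the rounds so far exceed $1/24$.

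Suppose it has not failed. Since $\xi_u\xi_v=0$ for $u<v$, a round multiplies $x_{uv}/(\pi_u\pi_v)$ by a number in $[0,1+2|\phi_u|]$. It multiplies $z_v/\pi_v$ by a number in $[0,1+2|\phi_v|]$. Both ratios thus stay nonnegative and grow by a factor of at most $e^{1/12}<2$ overall. The ratio $r_v/\pi_v$ changes by at most $2|\phi_v|+2|\beta_v|$ per round, hence by at most $1/6$ overall. The mass $\pi(W)$ changes by at most $R/24$ overall. This proves \eqref{eq:inv}, (b) and (c).

\subsubsection{Choosing the signs}
By \eqref{eq:inv} and $|g_u|\le1/2$,
\[
|b^a_v|\le\frac{2c\pi_v}D,\quad\sum_v|b^a_v|\le\frac c2,\quad\sum_a|b^a_v|\le\frac{\pi_v}2.
\]
Also $A_{vu}\le24\pi_v/D$ and $\sum_vA_{vu}\le1$. So the $\ell_1$ norm of $f^a$ on a layer is at most that of $b^a$ on this layer plus that of $f^a$ on the layer below. It is therefore at most $c/2$ on every layer. The recursion now gives $|f^a_v|\le14c\pi_v/D$, and summing over the $2J$ layers,
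\[
\sum_v\frac{(f^a_v)^2}{\pi_v}\le\frac{14c}{D}\cdot Jc\le c.
\]

Let $y_a$ consist of the unit vector indexed by $a$, followed by the entries $f^a_u/\sqrt{c\pi_u}$ for all options $u$. Then $\|y_a\|^2\le2$. Draw the signs by applying the Gram--Schmidt walk to the vectors $y_a/2$. By \eqref{eq:gs}, the vector $y=\sum_a\varepsilon_ay_a$ has mean zero. In particular, each sign is uniform given the earlier rounds.

We claim that every monitored quantity equals $\langle\eta,y\rangle$ for some $\eta$, fixed before the signs are drawn, with $\|\eta\|^2=O(c/D)$. The sum $b_v$ is a linear form in the first block of $y$, with squared norm
\[
\sum_a(b^a_v)^2\le c\pi_v^2/D.
\]
The sum $\sum_{u<v}A_{vu}f_u$ is a linear form in the second block, with squared norm
\[
c\sum_{u<v}A_{vu}^2\pi_u\le c\cdot\frac{24\pi_v}D\cdot6\sum_{u<v}x_{uv}\le\frac{144c\pi_v^2}D.
\]
Adding these two forms and dividing by $r_v\ge\pi_v/6$ proves the claim for $\phi_v$. The estimate for $b_v$ applies equally to $\pi_v\beta_v$. Each student has total mass $1$, so the squared norm for $\omega_W$ is at most $\pi(W)/(4R^2)\le1/D$.

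By \eqref{eq:gs}, the value $X_t$ of a monitored quantity in round $t$ is thus subgaussian given the past. By the standard equivalent form of this property,
\[
\E[\exp(X_t^2/\sigma^2)\mid\text{past}]\le2,\qquad\sigma^2=C_1c/D,
\]
for an absolute constant $C_1$. Set $X_t=0$ in rounds after a failure. Then $\E\exp(\sum_tX_t^2/\sigma^2)\le2^T$, so $\sum_tX_t^2\le2\sigma^2T$ except with probability at most $e^{-T}$. In that case Cauchy--Schwarz gives $\sum_t|X_t|\le\sqrt2\,\sigma T$, which is at most $1/24$ when $C_0$ is large. A union bound over the $O(n^3)$ monitored quantities shows that failure has probability $o(1)$.

\subsubsection{Convergence}
For the analysis, continue updating the masses with independent uniform signs after a failure. Fix an agent with normalized masses $q_1\ge q_2\ge\cdots$ summing to $1$, and put $\Psi=\sum_i\sqrt{q_i}-1$. In an active round, the expectation of $\sqrt{q_{2i}}$ is multiplied by
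\[
(\sqrt{3/2}+\sqrt{1/2})/2<1-1/30.
\]
By concavity, the other terms do not increase in expectation. Since $\sum_i\sqrt{q_{2i}}\ge\frac12\sum_{i\ge2}\sqrt{q_i}\ge\Psi/2$, the expectation of $\Psi$ is multiplied by at most $1-1/60$. Initially $\Psi\le n^2$, so finally $\E\Psi\le n^{-8}$.

Each agent chooses its heaviest final option. As $q_i\le1/2$ for $i\ge2$, we have $\Psi=\sum_i(\sqrt{q_i}-q_i)\ge(\sqrt2-1)(1-q_1)$. The expected total unchosen mass is therefore at most $3cn\cdot n^{-8}=o(1)$. So (a) holds with probability $1-o(1)$, and otherwise we declare failure. Each mass is a martingale, and on success a chosen option has mass at least $9/10$. Markov's inequality gives the last assertion of the lemma.

\subsubsection{Running time}
A round only transfers halves of existing masses, so the masses gain one bit per round and stay at least $2^{-T}/G=n^{-O(1)}$. After each round, round every weight down to a multiple of $2^{-n}$. This only helps \eqref{eq:inv}. It adds at most $n^{O(1)}2^{-n}$ to each $z_v/\pi_v$, which the term $n^{-2}$ in (b) covers. The square roots in $y_a$ may be replaced by rational upper estimates within a factor of two, which changes only $C_1$. \done

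\subsection{From Grains to Teams}

\textit{Proof of Theorem~\ref{thm:partial}} Run the fractional proposals. Call a bucket $e$ of level $j$ \textit{large} if $N(e)\ge K_j$ at the end, and \textit{small} otherwise. The small buckets hold at most $n^2(J+1)\cdot2nD\le n^5$ grains, of total mass at most $n^{-5}$. By Lemma~\ref{lem:spread}, a large bucket satisfies
\begin{equation}\label{eq:large}
h(s,e)\le4N(e)/K_j.
\end{equation}
Since $K_{J+1}>4n$, no bucket of level $J+1$ is large.

We build a layered system. Student $s$ has options $(s,i)$ for $1\le i\le J$, with mass $\alpha_i$, in layer $2i$. Each large bucket $e$ of level $j$ is an option of its project, with mass $N(e)/G$, in layer $2j-1$. Any remaining mass of a project forms an \textit{idle} option in layer $1$, all of whose weights are zero. For a large bucket $e$ of level $j$, and $i\in\{j-1,j\}$ with $i\ge1$, put
\[
x_{(s,i),e}=\frac{h(s,e)}G\cdot\frac{\alpha_i}{2w_j}.
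\]

By \eqref{eq:large}, this weight is at most $2\pi_e\alpha_i/D$. A large bucket has zero slack, and $r_e/\pi_e=\alpha_j/(\alpha_{j-1}+\alpha_j)\ge1/3$. The option $(s,i)$ has weight at most $\alpha_i/2$ toward each of the levels $i$ and $i+1$. So its slack is nonnegative and $r_{(s,i)}\ge\alpha_i/2$. An idle option has $r_v=\pi_v$. Hence \eqref{eq:hyp} holds.

For a project $p$ and a location $\ell$, let $W_{p,\ell}$ contain the option $(s,i)$ if $s$ ranks strictly above $t_p$ and had a grain rejected from $(p,\ell,i)$ or $(p,\ell,i+1)$. By Lemma~\ref{lem:few}, its mass is at most
\[
R=\sum_{j=1}^{J+1}2w_j\big(1+(K_j+1)\lceil\ln(cG)\rceil\big).
\]
Here $R\ge D$ and $R=O(JD\log n)=O(c\log^4n)$.

Apply Lemma~\ref{lem:round} to these sets. Projects with $t_p\ne\bot$ are full of grains, so their idle options have total mass at most $n^{-5}$. With probability $1-o(1)$, the rounding succeeds and none of those options is chosen. Assume this from now on.

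Call a project \textit{required} if it chose a bucket. Call a student who chose $(s,i)$ \textit{required} if none of her grains of levels $i$ and $i+1$ is exhausted. For her option $v$, the initial slack comes only from small buckets. Since $1/(2w_j)\le n$, the ratio $z_v/\pi_v$ was at most $n$ times her mass in small buckets. By (b), the chosen options of all required agents have total final slack at most $2n^{-4}+n^{-1}\le1/10$.

Restrict $x^*$ to the chosen options. This is a fractional assignment of students to projects that respects the capacities. A required agent can fall short of its capacity (which is $1$ for a student) in three ways: through its own unchosen mass, through slack, and through weight toward unchosen options of other agents. Summed over the required agents, each of these is at most $1/10$. The total shortfall is thus less than $1$.

The bipartite assignment polytope is integral. Minimizing the total shortfall over assignments with no new pairs in their support therefore gives, in polynomial time, an integral assignment $M$ with no shortfall. In $M$, a required project $p$ has exactly $c_p$ students. They all have grains in its chosen bucket, so they share a location and rank at least as high as $t_p$. The other projects are empty and have $t_p=\bot$. Thus $M$ is a partial matching.

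Let $(s,p)$ block $M$, with $s\in\ell$, and let $(s,i)$ be her chosen option. By the previous paragraph, $s$ ranks strictly above $t_p$. If she is matched, then one of her grains, of some level $j\in\{i,i+1\}$, lies at a project she likes less than $p$. If she is unmatched, then she is not required, so one of her grains of such a level $j$ is exhausted. In both cases that grain was rejected from $(p,\ell,j)$, so $(s,i)\in W_{p,\ell}$.

Chosen options have mass at least $9/10$. By (c), at most $3R$ students of $\ell$ block with $p$. This guarantee can be checked, so we repeat the rounding until it is met. The expected number of attempts is $1+o(1)$. \done

\subsection{The Cost of L-stable Matchings}

With disjoint locations, a feasible matching is \textit{l-stable} if no student blocks with a project whose team is from her own location \cite{castro}. One might hope to add this property to Theorem~\ref{thm:main}. That is impossible.

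\begin{theorem}\label{thm:lstable}
For infinitely many $n$, there is a divisible instance with $c=L=2$ in which every l-stable matching has $\Omega(n^2)$ blocking pairs.
\end{theorem}

\textit{Proof} Let $m$ be odd. For $0\le x<m$, create a student $a_x$ in location $A$, a student $b_x$ in location $B$, and a project $p_x$. Let $d(x,y)=(y-x)\bmod m$. Students with index $x$ rank the projects $p_y$ by increasing $d(x,y)$. Project $p_y$ ranks these students by decreasing $d(x,y)$, breaking ties arbitrarily. Add students $a_*\in A$ and $b_*\in B$ and a project $p_*$, which everyone on the other side ranks last.

Take an l-stable matching. The argument does not depend on the tie-breaking, so we may rotate the indices and exchange the locations. Assume that $p_*$ has a team from $A$.

For this paragraph, rotate so that $b_*$ is at $p_{m-1}$. If $b_x$ is at $p_y$, then $y\ge x$, since otherwise she blocks with $p_{m-1}$. If $x'>x$ and $b_{x'}$ is at $p_{y'}$, then $y'\ge y$, since otherwise $x<x'\le y'<y$ and $(b_x,p_{y'})$ blocks. Counting seats gives $m-x\le2(m-y)$, so $d(x,y)\le m/2$. Hence every project with a team from $B$ has a student at distance at most $m/2$. This conclusion is invariant under rotation.

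Now rotate so that $a_0$ is at $p_*$. A project $p_y$ with a team from $A$ prefers both members to $a_0$, so they have indices greater than $y$. The $m-1$ seats of these projects are thus filled by $a_1,\dots,a_{m-1}$. Let $a_x$ be at $p_y$. If $0<x'<x$ and $a_{x'}$ is at $p_{y'}$, then $y'\le y$, since otherwise $y<y'<x'<x$ and $(a_{x'},p_y)$ blocks. So $x\le2(y+1)$, and $d(x,y)\ge m-x/2-1$.

It follows that a project $p_y$ with a team from $B$ blocks with $a_x$ whenever
\[
m/2<d(x,y)<m-x/2-1.
\]
For $y>m/2$, this includes all $1\le x<y-m/2$. For $y<m/2$, it includes all $2y+2<x<y+m/2$. So $p_y$ is in at least $|y-m/2|-3$ blocking pairs. There are $(m+1)/2$ such indices $y$, giving at least $m^2/16-O(m)$ blocking pairs, and $n=3m+3$. \done

\section{Concluding Remarks}

In uniform instances with $c,L\ge2$, the worst-case number of unavoidable blocking pairs is $nL$ up to a polylogarithmic factor, by Section~\ref{sec:example} and Theorem~\ref{thm:main}. For teams of two and overlapping locations, the same quantity gives the approximation exponent. The reduction relies on overlap, so it does not raise the floor of \cite{castro} for disjoint locations.

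We have not optimized the factor $\log^4n$. One logarithm comes from the growth of the fractions in Lemma~\ref{lem:few}, one from the number of levels, and two from the rounding. The constants and the number of grains are also far too large for a real course. A deterministic algorithm that moves whole students would be valuable.

For unequal capacities, Theorem~\ref{thm:partial} applies but may leave projects empty. An analogue of Theorem~\ref{thm:reserve} for that case would extend the guarantee to feasible matchings.

\end{document}
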